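# A Sharp Intervention-Rate Threshold for Learning Causal Factors from Temporal Intervened Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability results for temporal causal representation learning, such as that of CITRIS, do not say how long a sequence must be observed. We show that the answer has a phase transition in the rate of interventions. Consider $K$ latent factors with at most $\Delta\ge 2$ parents and children each, observed through an arbitrary invertible map. At every step, each factor independently receives a perfect intervention with probability $p$, and the targets are known. The passive mechanisms have bounded densities relative to the interventional ones. If $p<1-1/\Delta$, we construct two exactly identifiable systems with incompatible causal factors whose stationary trajectories are indistinguishable for $e^{\Omega(K)}$ steps. If $1-1/\Delta<p<1$, maximum likelihood over any finite, well-specified model class recovers the factors, up to values that the dynamics do not distinguish. It needs a number of steps polynomial in $K$ and logarithmic in the size of the class. An exponential lower bound also holds against every adaptive policy that leaves a fixed fraction of the factors untouched at each step, for a suitable constant degree and initial distribution.

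## 1 Introduction

CITRIS (Lippe et al., 2022a) learns possibly multidimensional causal factors from a sequence of frames and the targets of the interventions performed between them. Its identifiability condition holds when the targets are drawn independently at any rate $p\in(0,1)$. Its main benchmark is one long trajectory with perfect interventions at rate $0.1$. Later work reduces the number of distinct target sets and dispenses with observing them (Lippe et al., 2022b; 2023). These statements concern exact distributions, and the rate plays no role in them.

We ask whether this guarantee can be improved to one with polynomially many frames. At first sight, any constant rate should do. On a graph of bounded degree, every local pattern of interventions occurs a constant fraction of the time.

The difficulty is that an encoder sees the whole frame. Suppose some global feature of the frame can be predicted from the previous frame almost without error. The encoder can then relabel a factor according to this feature, and the transition prior can absorb the relabeling. Only frames in which the prediction fails expose the mistake. Interventions therefore have a second task besides marking individual factors: they must destroy every such global feature. The rate this requires is $1-1/\Delta$. For the degree of the CITRIS benchmark, $\Delta=4$, it is $3/4$.

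For perfect interventions with known targets and bounded density ratios, we make three contributions:

- For every rate $p<1-1/\Delta$, we construct exactly identifiable systems of degree $\Delta$ on which any learner needs exponentially many frames, even if it has only two candidates to choose from (Theorem 3.4).
- For every rate $1-1/\Delta<p<1$, we prove that a small likelihood gap implies disentanglement, with polynomial loss and without smoothness assumptions on the encoder or the observation function. This gives polynomial sample complexity for finite, well-specified model classes (Theorem 3.5).
- We show that choosing targets adaptively does not remove the exponential cost on bounded-degree graphs if at most $\beta K$ factors are targeted per step, for any fixed $\beta<1$ (Theorem 3.6).

## 2 Preliminaries and Causal Assumptions

We use the temporal intervened sequences of Lippe et al. (2022a), restricted to perfect interventions. All spaces are standard Borel and all maps are measurable. For probability measures, $\|\cdot\|$ denotes total variation distance, with values in $[0,1]$.

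**Dynamics.** The factors $C_1^t,\dots,C_K^t$ may be discrete, continuous or multidimensional. Factor $i$ has parents $\mathrm{pa}(i)$ at the previous step and children $\mathrm{ch}(i)$ at the next. Both sets have size at most $\Delta$, counting $i$ itself if it occurs. Given $C^t$ and the targets $I^{t+1}\in\{0,1\}^K$, the new factors are independent:

- if $I_i^{t+1}=1$, then $C_i^{t+1}$ is drawn from a fixed law $\nu_i$;
- if $I_i^{t+1}=0$, then $C_i^{t+1}$ has density $f_i(\cdot\mid C^t_{\mathrm{pa}(i)})\le B$ with respect to $\nu_i$.

Gaussian steps of fixed variance on a circle, combined with uniform resampling, are one example.

**Observations.** We treat observation noise as an extra coordinate $C_0^t$, drawn afresh from $\nu_0$ at each step. It has no parents or children, and we set $f_0\equiv1$ and $I_0\equiv0$. The frame is $X^t=h(C_0^t,\dots,C_K^t)$ for an unknown bijection $h$. We write $\mathcal S(K,\Delta,B)$ for the class of all such systems.

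**Targets.** Under *rate* $p\in(0,1)$, the variables $I_i^t$, $i\ge1$, are independent Bernoulli$(p)$. The chain $C^t$ then has a unique stationary law $\pi$, since it forgets its state whenever all factors are targeted. A trajectory of length $n$ is $(X^0,I^1,X^1,\dots,I^n,X^n)$.

## 3 Sample Complexity of Identifying Causal Factors

We first define what it means to fit and to disentangle a system approximately. We then describe the obstacle to learning and state the threshold at which it disappears. All proofs are in Appendix A.

### 3.1 Models and Their Errors

As in CITRIS, a *model* has two parts. The encoder is a bijection $g$ from frames to a product space, with blocks $Z=(Z_0,\dots,Z_K)$. The transition prior is $\bigotimes_{i=0}^K q_i(\cdot\mid X^t,I_i^{t+1})$. The blocks may have any size, and each $q_i$ may depend on the whole previous frame.

**Definition 3.1.** The *gap* of a model is the stationary expectation
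$$\varepsilon=\mathbb E\,\Big\|\mathrm{Law}(Z^{t+1}\mid X^t,I^{t+1})-\bigotimes_i q_i(\cdot\mid X^t,I^{t+1}_i)\Big\|.$$

By Pinsker's inequality, $2\varepsilon^2$ is at most the model's expected log-likelihood deficit per step.

We compare two values of a factor through their relation to the past:
$$d_i(c,c')=\int\big|f_i(c\mid w)-f_i(c'\mid w)\big|\,\nu_{\mathrm{pa}(i)}(dw),\qquad \nu_{\mathrm{pa}(i)}=\bigotimes_{j\in \mathrm{pa}(i)}\nu_j .$$
This pseudometric ignores components that are pure noise. For a finite factor whose values have distinct functions $f_i(c\mid\cdot)$, with all $\nu_j$ of full support, it is equivalent to the 0–1 loss.

**Definition 3.2.** In stationarity, the *decoding error* of block $i$ is
$$\mathrm{dec}_i=\inf_\phi\mathbb E\,d_i(C_i,\phi(Z_i)).$$
Its *leakage* $\mathrm{leak}_i$ is the total variation distance between the joint law of $Z_i^{t+1}$ and $(Z_{-i}^{t+1},X^t)$ and the product of these two marginals, all conditioned on $I_i^{t+1}=1$. The *error* of the encoder is
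$$\mathrm{err}=\max_{1\le i\le K}(\mathrm{dec}_i+\mathrm{leak}_i).$$

The first term asks that block $i$ contain factor $i$. The second asks that, once factor $i$ is resampled, the block reveal nothing about the past or the other blocks. They parallel the "diag" and "sep" scores of Lippe et al. (2022a).

### 3.2 Latent Clocks Obstruct Disentanglement

Let $\Omega^t$ be the state of a finite system without observation noise, and let $\theta(\Omega^t)\in\{\pm1\}$. We think of $\theta$ as a clock that should change sign at every step, and call $\theta(\Omega^{t+1})=\theta(\Omega^t)$ a *missed tick*.

Append some *coins* to the system. A coin is a $\pm1$-valued factor whose only parent and child is itself, and which is uniform under intervention. Consider two systems:

- In $\mathcal S_1$, an untargeted coin keeps its sign with probability $3/4$. The frame shows $\Omega^t$ and the coins.
- In $\mathcal S_2$, an untargeted coin keeps its sign with probability $1/4$. The frame shows $\Omega^t$ and the coins multiplied by $\theta(\Omega^t)$.

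Both start from the same law of $\Omega^0$, with independent uniform coins.

**Proposition 3.3.**

1. For any policy that chooses targets from the observed history, the laws of length-$n$ trajectories of $\mathcal S_1$ and $\mathcal S_2$ differ in total variation by at most the probability of a missed tick in $\mathcal S_1$ during these $n$ steps.
2. Under rate $p$, let $\delta$ be the stationary probability of a missed tick. For every encoder and every coin $i$, the values of $\mathrm{dec}_i+\mathrm{leak}_i$ in the two systems sum to at least $(1-3\delta)/2$.

For a small example, take 21 binary factors with uniform interventions, and let $\theta$ be their majority. An untargeted factor takes the value $-\theta(\Omega^t)$ with probability $0.99$. At rate $0.1$, each factor deviates from this value with probability $0.059$. By Chernoff's bound, a tick is missed with probability at most
$$(4\cdot0.059\cdot0.941)^{21/2}<1.4\cdot10^{-7}.$$
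After 250,000 steps, the size of the largest CITRIS dataset, the two trajectory laws are still within $0.035$ of each other.

This clock has a complete graph. What remains is to determine when clocks with exponentially rare failures exist at a fixed degree.

### 3.3 The Threshold

**Theorem 3.4 (Below the threshold).** Let $\Delta\ge2$ and $0<p<1-1/\Delta$. There are $B,c>0$ such that, for all large $K$, the class $\mathcal S(K,\Delta,B)$ contains two systems on the same observation space with the following properties under rate $p$.

1. The factors take values in finite sets of size independent of $K$. All transition probabilities are positive, and distinct values of factor $i$ are at $d_i$-distance at least $c$.
2. The laws of their stationary trajectories of length $n$ are within $ne^{-cK}$ in total variation.
3. No encoder has error at most $1/5$ in both systems.

Consequently, for any learner that sees a stationary trajectory of length $n$, one of the two systems makes its error exceed $1/5$ with probability at least $(1-ne^{-cK})/2$.

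The learner may know both systems and have unlimited computation. The failure is also widespread: at least half of the factors are coins, and each of them witnesses item 3.

**Theorem 3.5 (Above the threshold).** Fix $\Delta\ge2$, $B\ge1$ and $p\in(0,1)$. There are $A,a>0$, depending only on these parameters, such that the following holds for every system in $\mathcal S(K,\Delta,B)$ under rate $p$. Let $\mathcal M$ be a finite class of models, one of which has the true transition kernel, and let $\tau,\delta\in(0,1)$.

1. Suppose $p>1-1/\Delta$. Every model with gap $\varepsilon$ satisfies $\mathrm{err}\le AK\varepsilon^a$. Given one trajectory with any initial state and length
$$n\ge(2K/\tau)^A\log(2|\mathcal M|/\delta),$$
every maximum likelihood model in $\mathcal M$ has error at most $\tau$, with probability at least $1-\delta$.
2. For every $p$, the same statements hold with $\mathrm{err}\le e^{AK}\varepsilon$ and $n\ge e^{AK}\tau^{-3}\log(2|\mathcal M|/\delta)$.

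Item 2 has two consequences for Theorem 3.4. Its lower bound has the right order in the exponent. Moreover, each of its systems is exactly identifiable: in any model with gap zero, $C_i$ is a function of $Z_i$ for every $i$.

### 3.4 Adaptive Interventions

Lippe et al. (2022a) suggest active learning as a route to data efficiency. On bounded-degree graphs, this route requires steps in which almost all factors are targeted.

**Theorem 3.6.** For every $\beta\in(0,1)$ there are $\Delta$ and $c>0$ such that the following holds for all large $K$. There are two systems in $\mathcal S(K,\Delta,3/2)$, with binary factors, uniform interventions and a common law of the initial frame, such that under every adaptive policy with at most $\beta K$ targets per step:

1. the laws of their trajectories of length $n$ are within $ne^{-cK}$;
2. with probability at least $1-ne^{-cK}$, the two systems assign equal values to each of at least $cK$ fixed factors on all even frames, and opposite values on all odd frames.

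By item 2, no relabeling of a factor reconciles the two systems, even on the observed frames. The theorem covers single-target interventions in particular.

## 4 A Clock that Survives Interventions

We now describe the clock behind Theorem 3.4. Near the threshold, information crosses the graph only along the few paths that avoid all interventions. We use multidimensional factors to carry it for many steps before any decision is taken.

### 4.1 Graph and Registers

Fix $\rho$ with $1/\Delta<\rho<1-p$. The clock has $N$ factors, placed on a locally tree-like expander in which every vertex has $\Delta$ parents and $\Delta$ children (Lemma A.1). For $y\in\mathbb R^N$, let $(Py)_v$ be the average of $y$ over the parents of $v$. The construction also uses integers $L\le R$, small constants $\mu,\omega>0$ and a small set $J$ of vertices, all specified in Appendix A.5.

Factor $v$ consists of a *vote* $V_v\in\{-1,0,1\}$ and three lists of registers: *signals* $Y_v^1,\dots,Y_v^L$, *weights* $Q_v^1,\dots,Q_v^L$ and *hints* $H_v^1,\dots,H_v^R$. A register of level $\ell$ takes values in $(\rho\Delta)^{-\ell}\{-\Delta^\ell,\dots,\Delta^\ell\}$. Let $\Sigma$ be the resulting finite alphabet.

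### 4.2 Mechanisms

**Regular updates.** A regular update draws a fair sign $\xi_v$ and fills the first level by
$$Y_v^1\leftarrow (PV)_v/\rho,\qquad Q_v^1\leftarrow1/\rho,\qquad H_v^1\leftarrow\xi_v\mathbf 1_J(v)/\rho .$$
It fills the higher levels by $Y_v^{\ell+1}\leftarrow(PY^\ell)_v/\rho$, and likewise for $Q$ and $H$. The right-hand sides use the previous time step. It then computes the vote from its own new registers, with $\operatorname{sgn}0=0$:
$$V_v\leftarrow\begin{cases}0&\text{if }Q_v^L<1/2,\\ -\operatorname{sgn}Y_v^L&\text{if }Q_v^L\ge1/2\text{ and }|Y_v^L|>\mu/4,\\ \operatorname{sgn}H_v^R&\text{otherwise.}\end{cases}\tag{1}$$

The weight tells a factor whether enough paths have reached it. If so, the factor votes against the consensus of $L$ steps ago. The hints serve to create a consensus when there is none. They make this event exponentially more likely than the loss of a consensus, which forces the clock to run in stationarity.

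**Interventions and noise.** The law $\nu_v$ sets the vote and all registers to zero with probability $1-\omega$, and otherwise draws uniformly from $\Sigma$. An untargeted factor makes a regular update with probability $\rho/(1-p)$. Failing that, it is set to zero with probability $1-\omega$, and is otherwise drawn from a fixed law $\nu'$ of full support on $\Sigma$.

Under rate $p$, each update therefore has one of three types, independently of all others. It is *regular* with probability $\rho$, a *fault* (a random symbol) with probability at most $\omega$, and an *erasure* otherwise.

## 5 Related Work

Exact identifiability from sequences has been studied with known targets (Lippe et al., 2022a;b), unknown binary interactions (Lippe et al., 2023) and sufficiently variable transitions (Yao et al., 2022). Theorem 3.4 limits how far the guarantee for known, independent targets can be made quantitative.

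Finite-sample results in causal representation learning mostly restrict the observation function. Acartürk et al. (2024) and Lee et al. (2026) treat linear mixing. Rathod et al. (2026) study second-moment methods for linear time series. Cao et al. (2026) identify nonlinear models from paired samples and give finite-sample guarantees for an affine–probit model. Buchholz and Schölkopf (2024) prove approximate identifiability for nearly isometric mixing. Misra et al. (2021) learn factored latent dynamics when each observed component is emitted by one factor. To our knowledge, no threshold in the intervention rate was known, nor an exponential lower bound for independent perfect interventions on bounded-degree temporal graphs.

Our construction draws on reliable computation with noisy components (von Neumann, 1956). Thresholds of the form "degree times retention equals one" occur for noisy circuits (Evans and Schulman, 1999), and Makur et al. (2020) use expanders to preserve a bit in a noisy network. Stable oscillations in noisy automata were studied by Bennett et al. (1990). The closest process is the threshold contact process, whose activity persists above the same branching threshold (Chatterjee and Durrett, 2011; Mountford and Valesin, 2013). We need more than persistence: an alternating sign must survive arbitrary faults and dominate the stationary law.

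The upper bound combines disagreement percolation (van den Berg and Maes, 1994) with an Efron–Stein-type replacement argument. Its final step is a standard Hellinger analysis of maximum likelihood, as in Agarwal et al. (2020). Recovering a factor from the posterior of its target is the idea behind the target classifier of CITRIS.

## 6 Conclusion

For independent perfect interventions and bounded density ratios, the worst-case sample complexity on graphs of degree $\Delta$ changes from exponential to polynomial at rate $1-1/\Delta$. Below this rate, a polynomial guarantee needs further assumptions on the dynamics or the observation function.

The lower bound is asymptotic, uses large constant alphabets, and does not imply that any existing benchmark is hard. The upper bound is statistical and gives no efficient optimizer. We leave open the critical rate $p=1-1/\Delta$ itself, and the location of the threshold when all factors must be binary.

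---

# Appendix

## A Proofs

### A.1 Preliminaries

For $y\in\mathbb R^N$, write $\bar y=N^{-1}\sum_vy_v$ and $\|y\|_2^2=N^{-1}\sum_vy_v^2$. Besides the inequalities of Hoeffding, McDiarmid, Paley–Zygmund and Harris, we use two results on expanders.

- **Bourgain and Gamburd (2008, Theorem 1).** Let a finite symmetric set $S\subset SL_2(\mathbb Z)$ generate a group with no solvable subgroup of finite index. For all large primes $r$, the simple random walks on the Cayley graphs of $SL_2(\mathbb F_r)$ with generators $S\bmod r$ have spectral gaps bounded below by a positive constant.
- **Friedman (2008).** For every even $\Delta\ge4$ and all large $N$, there is a $\Delta$-regular graph on $N$ vertices whose nontrivial adjacency eigenvalues have absolute value at most $2\sqrt\Delta$.

### A.2 Proof Outline

Steps 1–3 prove the lower bound. Step 1 reduces it to the existence of a clock. Step 2 shows that averages can be relayed through erasures, and Step 3 shows that the clock of Section 4 runs in stationarity.

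Steps 4–6 prove the upper bound. Step 4 shows that, above the threshold, a function insensitive to single coordinates is nearly constant. Step 5 applies this to the learned prior, and Step 6 passes to finite samples. Appendix A.9 treats adaptive policies.

### A.3 Step 1: From Clocks to Indistinguishable Systems

*Proof of Proposition 3.3.* Couple the systems as long as their observed histories agree. They can then use the same targets and the same next state $\Omega^{t+1}$. Suppose the clock ticks. In $\mathcal S_2$, the displayed value of an untargeted coin stays the same exactly when the latent coin changes sign. This has probability $3/4$, as in $\mathcal S_1$. Targeted coins are uniform in both systems. The next frames can therefore be made equal, which proves item 1.

For item 2, note that a stationary frame has the same law in both systems, with uniform displayed coins independent of $\Omega$. Conditioning on an intervention on coin $i$ changes neither this law nor that of $(\Omega^t,\Omega^{t+1})$. For a coin, $d_i$ is the 0–1 loss.

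Let $\phi_1,\phi_2$ be optimal decoders in the two systems, with errors $e_1,e_2$. The two latent values of the coin have product $\theta$. Hence, in $\mathcal S_1$ and given $I_i^{t+1}=1$,
$$\Pr\big[(\phi_1\phi_2)(Z_i^{t+1})=-\theta(\Omega^t)\big]\ge1-e_1-e_2-\delta .$$
Stationarity gives $\Pr[\theta=s]\le\Pr[\theta=-s]+\delta$ for both signs $s$. If $Z_i^{t+1}$ and $X^t$ were independent, the displayed event would thus have probability at most $(1+\delta)/2$. So $\mathrm{leak}_i\ge(1-3\delta)/2-e_1-e_2$ in $\mathcal S_1$. ∎

### A.4 Step 2: Relaying an Average through Erasures

**Lemma A.1.** For each $\Delta\ge2$ there is a sequence $\sigma_\ell\to0$ and, for every large prime $r$, a directed graph on $N=r(r^2-1)$ vertices with all in- and out-degrees $\Delta$, such that:

1. $\|P^\ell y\|_2\le\sigma_\ell\|y\|_2$ whenever $\bar y=0$;
2. for every fixed $R$ and all large $r$, the $\Delta^\ell$ backward paths of length $\ell\le R$ from any vertex have distinct endpoints.

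*Proof.* Choose $\gamma_1,\dots,\gamma_\Delta\in SL_2(\mathbb Z)$ that freely generate a free group. The vertices are the elements of $SL_2(\mathbb F_r)$, and the parents of $v$ are $\gamma_1v,\dots,\gamma_\Delta v$. Finitely many distinct integer matrices remain distinct modulo a large prime. This gives the degrees and item 2.

The operator $(P^2)^*P^2$ averages over translations by the symmetric set of elements $w\tilde w^{-1}$, where $w,\tilde w$ are positive words of length two. Each element has weight at least $\Delta^{-4}$. The set contains $\gamma_1\gamma_2^{-1}$ and $\gamma_1^2\gamma_2^{-2}$, which do not commute, so it generates a nonabelian free group.

By the Bourgain–Gamburd theorem and comparison of Dirichlet forms, the eigenvalues of $(P^2)^*P^2$ on mean-zero vectors are at most some $\sigma^2<1$ independent of $r$. Since $P$ is doubly stochastic, it is a contraction that preserves means. We may take $\sigma_\ell=\sigma^{\lfloor\ell/2\rfloor}$. ∎

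Let $\chi_v^\ell$ be independent Bernoulli$(\rho)$ variables, and define random linear maps by
$$W_v^1[y]=\chi_v^1y_v/\rho,\qquad W_v^{\ell+1}[y]=\chi_v^{\ell+1}(PW^\ell[y])_v/\rho .$$
Set
$$\alpha=\frac{\rho-1/\Delta}4,\qquad\eta_1=\frac1\rho,\qquad\eta_{\ell+1}=\frac{\sigma_\ell^2}\rho+\frac{\eta_\ell}{\rho\Delta}.$$
Since $\rho\Delta>1$ and $\sigma_\ell\to0$, we have $\eta_\ell\to0$.

**Lemma A.2.** Assume item 2 of Lemma A.1 holds for $R$, and let $\ell\le R$. For every vertex $v$ and every $y\in[-1,1]^N$,
$$\Pr\big[W_v^\ell[\mathbf 1]\ge1/2\big]\ge\alpha,\qquad \mathbb E\big\|W^\ell[y]-\bar y\,W^\ell[\mathbf 1]\big\|_2^2\le\eta_\ell .$$

*Proof.* We have $\mathbb EW^k[y]=P^{k-1}y$. For $k<R$, the values $W_w^k[y]$ at distinct parents $w$ of $v$ depend on disjoint sets of variables, and are therefore independent. Thus, for any $y$,
$$\mathbb E\,W_v^{k+1}[y]^2\le\frac{(P^ky)_v^2}{\rho}+\frac1{\rho\Delta^2}\sum_{w\in\mathrm{pa}(v)}\mathbb E\,W_w^k[y]^2 .$$
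For $y=\mathbf 1$, induction bounds all second moments by $1/(\rho-1/\Delta)$. The first claim follows from the Paley–Zygmund inequality. For the second, apply the recursion to $y-\bar y\mathbf 1$, whose norm is at most one, and average over $v$. ∎

### A.5 Step 3: The Clock Runs in Stationarity

We fix the constants of Section 4 in the following order:

1. $\mu=\alpha^2/8$, and $L$ satisfies $16\eta_L/\mu^2\le\mu/4$.
2. $c_1=2\mu^2/(9L\Delta^{2L})$.
3. $R$ is a multiple of $L$ with $64\eta_R/c_1^2\le\mu$.
4. $\omega=\mu/(4\Delta^R)$.

None depends on $N$. Let $J$ be any set of $\lfloor c_1N/2\rfloor$ vertices. Take $N$ large enough that Lemma A.2 applies and $|J|/N\ge c_1/4$.

Let $M^t$ be the mean vote at time $t$. Put $s^t=1$ if $M^t\ge0$, and $s^t=-1$ otherwise.

**Sound vertices.** Condition on the history up to time $t$, and let $\chi_v^\ell$ indicate that the update of $v$ at time $t+\ell$ is regular. A level-$\ell$ register of $v$ at time $t+\ell$ depends on at most $\Delta^\ell$ updates after time $t$. We call these its *depth-$\ell$ tree*. If the depth-$L$ tree contains no fault, then at time $t+L$ the vote of $v$ obeys (1), and its top signal and weight equal
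$$\hat Y_v=W_v^L[PV^t],\qquad\hat Q_v=W_v^L[\mathbf 1].$$
This includes the case in which $v$ is erased, where all three are zero.

Call $v$ *sound* if this tree has no fault and $|\hat Y_v-M^t\hat Q_v|<\mu/4$. The vector $PV^t$ has mean $M^t$. By Lemma A.2 and Markov's inequality, the expected fraction of vertices violating the inequality is at most $\mu/4$. A given tree of depth at most $R$ contains a fault with probability at most $\mu/4$.

A sound vertex with $\hat Q_v<1/2$ votes zero. For a sound vertex with $\hat Q_v\ge1/2$, rule (1) gives two facts:

- **(a)** If $|M^t|\ge\mu$, then $s^t\hat Y_v>\mu/4$, so it votes $-s^t$.
- **(b)** In every case $s^t\hat Y_v>-\mu/4$, so it votes either $-s^t$ or $\operatorname{sgn}H_v^R$.

**Lemma A.3 (Keeping a consensus).** From any state with $|M^t|\ge\mu$, we have $-s^tM^{t+L}\ge\mu$ with probability at least $1-e^{-c_1N}$.

*Proof.* By (a),
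$$-s^tM^{t+L}\ge\Psi:=\frac1N\sum_v\Big(\mathbf 1[\hat Q_v\ge1/2]-2\cdot\mathbf 1[v\text{ is not sound}]\Big),$$
and $\mathbb E\Psi\ge\alpha-\mu\ge2\mu$. The variable $\Psi$ is a function of $NL$ independent update types. Each affects at most $\Delta^L$ summands, and so changes $\Psi$ by at most $3\Delta^L/N$. McDiarmid's inequality gives $\Pr[\Psi<\mu]\le e^{-c_1N}$. ∎

**Lemma A.4 (Creating a consensus).** From any state at time $0$, we have $|M^R|\ge\mu$ with probability at least $\mu e^{-c_1N/2}$.

*Proof.* Use the notation above with $t=R-L$. Let $\hat H_v=W_v^R[\mathbf 1_J]\ge0$, built from the update types at times $1,\dots,R$. Call $v$ *bad* if it is not sound or its depth-$R$ tree at time $R$ contains a fault. That tree contains the depth-$L$ tree, so the expected fraction of bad vertices is at most $\mu/2$. Define
$$\Psi'=\frac1N\sum_v\Big(\mathbf 1[\hat Q_v\ge1/2,\ \hat H_v>0]-2\cdot\mathbf 1[v\text{ is bad}]\Big).$$

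The events $\hat Q_v\ge1/2$ and $W_v^R[\mathbf 1]\ge1/2$ are increasing in the indicators of regular updates. By Harris's inequality, they hold together with probability at least $\alpha^2$. If the second holds and $\hat H_v=0$, then
$$\Big|\hat H_v-\tfrac{|J|}NW_v^R[\mathbf 1]\Big|\ge c_1/8 .$$
By Lemma A.2, the expected fraction of such vertices is at most $64\eta_R/c_1^2\le\mu$. Hence $\mathbb E\Psi'\ge\alpha^2-2\mu=6\mu$. As $\Psi'\le1$, this implies $\Pr[\Psi'\ge\mu]\ge\mu$.

The signs $\xi_v$ for time $1$, which we may draw whatever the update types are, affect no vote before time $R$. They are therefore independent of $(s^t,\Psi')$. Conditionally on this pair, they all equal $-s^t$ on $J$ with probability $2^{-|J|}\ge e^{-c_1N/2}$.

On that event, every vertex that is not bad has $H_v^R=-s^t\hat H_v$ at time $R$. By (b), it votes $-s^t$ or zero, and it votes $-s^t$ whenever $\hat Q_v\ge1/2$ and $\hat H_v>0$. Thus $-s^tM^R\ge\Psi'$, and the claim follows. ∎

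*Proof of Theorem 3.4.* Consider the stationary clock, with time indexed by $\mathbb Z$. Between times $0$ and $R$, entering and leaving the set $\{|M|\ge\mu\}$ are equally likely. Lemma A.4 and $R/L$ applications of Lemma A.3 give
$$\Pr[|M^0|<\mu]\cdot\mu e^{-c_1N/2}\le Re^{-c_1N}.$$
Applying Lemma A.3 once more,
$$\Pr[s^{t+L}\ne-s^t]\le\delta_0:=(1+R/\mu)e^{-c_1N/2}.$$

We next extract a function of one state that alternates at every step. Let $\Theta^t=s^{t+1}\cdots s^{t+L}$. Then $\Theta^{t+1}=-\Theta^t$ except with probability $\delta_0$. Also, $\Theta^t=(-1)^Ls^{t+1-L}\cdots s^t$ except with probability $L\delta_0$. So $\Theta^t$ can be predicted from the states up to time $t$ with error at most $L\delta_0$.

By the Markov property, an optimal such predictor is a fixed function $\theta(\Omega^t)\in\{\pm1\}$ of the current state. This function misses a tick with probability at most $(2L+1)\delta_0$.

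For large $K$, Bertrand's postulate gives a prime $r$ with $K/20\le N\le K/2$. Append $K-N$ coins. The probability of a missed tick is at most $e^{-cK}<1/15$ for some $c>0$ and all large $K$. Proposition 3.3 now yields items 2 and 3. The events that a learner's output has error at most $1/5$ in the first system and in the second are disjoint, which gives the final assertion.

It remains to check the density bound and item 1. All densities are positive, and they are at most $B=|\Sigma|/\omega$. Fix $x\ne x'$ in $\Sigma$, and let $w_0$ be the all-zero parent configuration. The difference $f_v(x\mid w_0)-f_v(x'\mid w_0)$ is affine in $\nu'$. It is not constant, because its linear part is a positive multiple of
$$\nu'(x)/\nu_v(x)-\nu'(x')/\nu_v(x').$$
There are only two clock mechanisms, one for $v\in J$ and one for $v\notin J$. We may thus choose $\nu'$ outside finitely many hyperplanes so that none of these differences vanishes. The analysis above holds for every $\nu'$. Then $d_v(x,x')$ is bounded below independently of $K$, and we decrease $c$ if necessary. ∎

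### A.6 Step 4: From Local to Global Invariance

We turn to an arbitrary system in $\mathcal S(K,\Delta,B)$. Composing the model with $h$, we may identify frames with latent states. Put
$$\bar f_i=p+(1-p)f_i\in[p,B],\qquad\kappa=B/p,\qquad\lambda=(1-p)\Delta .$$
Let $(U,C)$ be two consecutive stationary states. With respect to $\bigotimes_i\nu_i$, the stationary law has density $\pi(c)=\mathbb E\prod_i\bar f_i(c_i\mid U_{\mathrm{pa}(i)})$. The pair has density $\pi(u)\prod_i\bar f_i(c_i\mid u_{\mathrm{pa}(i)})$. This gives the following fact.

**(F)** Changing one coordinate of $u$ changes $\pi(u)$ by a factor of at most $\kappa$, and the density of the pair by a factor of at most $\kappa^{1+\Delta}$.

**Lemma A.5.** Let $F(u)$ be a Markov kernel and $b\ge0$ a function with $\int b\,d\pi\le\eta$. Suppose that
$$\|F(u)-F(u')\|\le b(u)+b(u')$$
whenever $u,u'$ differ in one coordinate. Then, for independent $U,U'\sim\pi$,
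$$\mathbb E\|F(U)-F(U')\|\le2(K+1)\kappa^K\eta .$$
If $\lambda<1$, the left side is also at most $A_0K\eta^a$, where $A_0>0$ and $a\in(0,1)$ depend only on $p,\Delta,B$.

*Proof.* For the first bound, change $U$ into $U'$ one coordinate at a time. Each intermediate state has density at most $B^K$, while $\pi\ge p^K$. Its expected value of $b$ is thus at most $\kappa^K\eta$.

For the second bound, it suffices to treat $0<\eta<1$. Generate the chain from $C^{-T}\sim\pi$ and independent inputs $(I_j^t,\upsilon_j^t)$, $-T<t\le0$. Here $\upsilon_j^t$ is a uniform variable used to sample coordinate $j$, and the sampling ignores the parents when $I_j^t=1$.

Take two independent copies of the initial state and all inputs. Pass from the first copy to the second by replacing the initial state, and then the inputs one at a time. Every intermediate run is stationary, and the first and last runs are independent. We bound the cost $\mathbb E\|F(C^0)-F(\tilde C^0)\|$ for each pair of consecutive runs.

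*Spread of a disagreement.* Let $D_t$ start as the set of replaced coordinates, at the time of the replacement, and evolve by
$$D_{t+1}=\{l\in\mathrm{ch}(D_t):I_l^{t+1}=0\}.$$
The runs agree outside $D_t$. Given the past, $|D_{t+1}|$ is binomial with at most $\Delta|D_t|$ trials and success probability $1-p$. Replacing the initial state therefore costs at most $(K+1)\lambda^T$. Replacing an input at time $0$ costs at most $2\eta$.

Now replace an input at time $-s$, with $s\ge1$. Then $\Pr[D_{-1}\ne\emptyset]\le\lambda^{s-1}$. Since $\lambda<1$, there is $z>1$ with $(p+(1-p)z)^\Delta\le z$. For this $z$, the process $z^{|D_t|}$ is a supermartingale. Hence $\Pr[|D_{-1}|>m]\le z^{-m}$ for every integer $m\ge0$.

*Cost of a small disagreement.* Condition on everything before time $0$, and suppose $|D_{-1}|\le m$. Change $C^0$ into $\tilde C^0$ along the at most $\Delta m$ coordinates in $\mathrm{ch}(D_{-1})$. Each intermediate state has conditionally independent coordinates, whose densities differ from those of $C^0$ only on this set. Its conditional density is thus at most $\kappa^{\Delta m}$ times that of $C^0$. This case contributes at most
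$$2\Delta m\,\kappa^{\Delta m}\eta\le G^m\eta,\qquad G=(2\kappa)^\Delta .$$

Choose $m=\lfloor\log(1/\eta)/\log(zG)\rfloor$ and $a=\log z/(2\log(zG))$. Then $z^{-m}+G^m\eta\le2z\eta^{2a}$. The replacement costs at most
$$\min\{\lambda^{s-1},\,2z\eta^{2a}\}\le\sqrt{2z}\,\lambda^{(s-1)/2}\eta^a .$$
Sum over the $K+1$ coordinates and over $s$, and let $T\to\infty$. ∎

### A.7 Step 5: From a Small Gap to a Small Error

Fix a model with gap $\varepsilon$ and a factor $i\ge1$. Let $e(u,I)$ be the distance inside the expectation in Definition 3.1. Let $e(u)=\mathbb E_Ie(u,I)$, so that $\int e\,d\pi=\varepsilon$.

**The prior is locally invariant.** Let $u,u'$ differ only in coordinate $j$, and let $\iota\in\{0,1\}$. If $\iota=0$, assume $j\notin\mathrm{pa}(i)$. The event that $I_i=\iota$ and all children of $j$ are targeted has probability at least $p_0=p^{\Delta+1}(1-p)$. On this event, the true transitions from $u$ and $u'$ coincide. Taking the $i$-th marginal and averaging over the event gives
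$$\|q_i(\cdot\mid u,\iota)-q_i(\cdot\mid u',\iota)\|\le\frac{e(u)+e(u')}{p_0}.\tag{2}$$

**The prior is globally invariant.** Let $W\sim\nu_{\mathrm{pa}(i)}$ be independent of everything else. Write $u[w]$ for $u$ with the parents of $i$ replaced by $w$. By (F), the laws of $U$ and $U[W]$ have density ratio between $\kappa^{-\Delta}$ and $\kappa^\Delta$.

Set $F_1(u)=q_i(\cdot\mid u,1)$, and let $F_0(u)$ be the joint law of $W$ and a draw from $q_i(\cdot\mid u[W],0)$. The kernel $F_0$ does not depend on the parent coordinates of $u$. By (2), Lemma A.5 applies to $F_1$ with $b=e/p_0$, and to $F_0$ with $b(u)=\mathbb E\,e(u[W])/p_0$. In both cases we may take $\eta=\kappa^\Delta\varepsilon/p_0$.

Let $\zeta$ denote the resulting bound. There is a state $u^*$ with
$$\mathbb E\|F_0(U)-F_0(u^*)\|+\mathbb E\|F_1(U)-F_1(u^*)\|\le2\zeta .$$
Define $\bar q(\cdot\mid w,0)=q_i(\cdot\mid u^*[w],0)$ and $\bar q(\cdot\mid w,1)=q_i(\cdot\mid u^*,1)$. Using the density ratio again,
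$$\mathbb E\big\|q_i(\cdot\mid U,I_i)-\bar q(\cdot\mid U_{\mathrm{pa}(i)},I_i)\big\|\le2\kappa^\Delta\zeta .$$

Let $\mathbb P$ be the true law of $(U,I,Z)$, where $Z=g(C)$. Let $\mathbb Q$ have the same law of $(U,I)$, but draw $Z$ from the prior with $q_i$ replaced by $\bar q$. Then
$$\|\mathbb P-\mathbb Q\|\le\varepsilon':=\varepsilon+2\kappa^\Delta\zeta .$$

**Leakage.** Under $\mathbb Q$ and given $I_i=1$, the block $Z_i$ is independent of $(Z_{-i},U)$. The conditioning event has probability $p$ under both laws. So the true conditional law is within $\varepsilon'/p$ of a product measure, and hence within $3\varepsilon'/p$ of the product of its own marginals. Thus $\mathrm{leak}_i\le3\varepsilon'/p$.

**Decoding.** Consider the probability that $I_i=1$ given $(U,Z)$. Since $Z$ determines $C$ and the targets are independent, under $\mathbb P$ it equals
$$\psi=p/\bar f_i(C_i\mid U_{\mathrm{pa}(i)}).$$
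Under $\mathbb Q$, it is a function $\hat\psi(Z_i,U_{\mathrm{pa}(i)})\in[0,1]$. For the marginal laws of $(U,Z)$, we have the identity
$$(\psi-\hat\psi)\,d\mathbb P=(1-\hat\psi)\big(\psi\,d\mathbb P-\hat\psi\,d\mathbb Q\big)-\hat\psi\big((1-\psi)\,d\mathbb P-(1-\hat\psi)\,d\mathbb Q\big).$$
The two large brackets are the differences between $\mathbb P$ and $\mathbb Q$ on $\{I_i=1\}$ and $\{I_i=0\}$. Therefore $\mathbb E_{\mathbb P}|\psi-\hat\psi|\le2\varepsilon'$.

By (F), the law of $(W,C)$ has density at most $\kappa^{\Delta(1+\Delta)}$ with respect to that of $(U_{\mathrm{pa}(i)},C)$. It follows that
$$\mathbb E\left|\frac p{\bar f_i(C_i\mid W)}-\hat\psi(Z_i,W)\right|\le2\kappa^{\Delta(1+\Delta)}\varepsilon' .$$
The same bound holds for a conditionally independent copy $C_i^*$ of $C_i$ given $Z_i$. On $[p,B]$ we have $|p/x-p/y|\ge p|x-y|/B^2$. The triangle inequality now gives
$$\mathbb E\,d_i(C_i,C_i^*)\le\frac{4B^2\kappa^{\Delta(1+\Delta)}}{p(1-p)}\,\varepsilon' .$$
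Write $C_i^*$ as a function of $Z_i$ and an independent uniform variable. Some fixed value of that variable gives a decoder $\phi$ that satisfies the same bound.

Both parts of the error are thus at most a constant times $\varepsilon'$. Inserting the two bounds on $\zeta$ from Lemma A.5 proves the two error inequalities of Theorem 3.5.

### A.8 Step 6: Deriving the Sample Bound

Fix $\varepsilon\in(0,1)$ and a model with gap at least $\varepsilon$. Let $\mathcal H(u)\in[0,1]$ be one minus the Hellinger affinity between its transition from $u$ and the true one, averaged over the targets. Squared total variation is at most twice one minus the affinity. Jensen's inequality therefore gives $\int\mathcal H\,d\pi\ge\varepsilon^2/2$.

Let $\Lambda$ be the likelihood ratio of this model to the truth along the trajectory, and put $S=\sum_{t<n}\mathcal H(C^t)$. The square root of each factor of $\Lambda$ has conditional mean $1-\mathcal H(C^t)\le e^{-\mathcal H(C^t)}$. Hence $\mathbb E[\sqrt\Lambda\,e^S]\le1$. By the inequalities of Markov and Cauchy–Schwarz,
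$$\Pr[\Lambda\ge1]\le\mathbb E\Lambda^{1/4}\le(\mathbb Ee^{-S})^{1/2}.$$

Choose $t_0\ge1$ so that, from every state, the chain is within $\varepsilon^2/4$ of $\pi$ after $t_0$ steps. If $\lambda<1$, the coupling of Step 4 allows $t_0=O(\log(2K/\varepsilon))$. For any $p$, waiting for all factors to be targeted at once allows $t_0=O(p^{-K}\log(2/\varepsilon))$.

Then $\mathbb E[\mathcal H(C^{t+t_0})\mid C^t]\ge\varepsilon^2/4$. Keep only the terms of $S$ at positive multiples of $t_0$, and use $e^{-x}\le1-x/2$ on $[0,1]$. We obtain
$$\Pr[\Lambda\ge1]\le\exp\big(-\lfloor(n-1)/t_0\rfloor\,\varepsilon^2/16\big).$$

Every maximizer has $\Lambda\ge1$, since $\mathcal M$ contains the true kernel. By a union bound, $O(t_0\varepsilon^{-2}\log(2|\mathcal M|/\delta))$ steps ensure that every maximizer has gap below $\varepsilon$ with probability at least $1-\delta$. Take $\varepsilon=(\tau/(AK))^{1/a}$ for item 1 and $\varepsilon=\tau e^{-AK}$ for item 2, with $A\ge1$ from Step 5. Enlarging $A$ completes the proof of Theorem 3.5. ∎

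### A.9 Adaptive Interventions

*Proof of Theorem 3.6.* Let $\vartheta=(1-\beta)/2$ and $N=\lceil(\beta+\vartheta)K\rceil$. Choose an even $\Delta\ge1024/\vartheta^3$, and place $N$ factors with values $\pm1$ on a graph given by Friedman's theorem. With probability $1/2$, an untargeted factor takes the negative of the majority of its neighbors, with ties broken in a fixed way. Otherwise it is uniform. All densities with respect to the uniform law lie in $\{1/2,3/2\}$.

Let the current state $V$ have mean $M$ with $sM\ge\vartheta/8$ for a sign $s$. The eigenvalue bound gives $\|PV-M\mathbf 1\|_2^2\le4/\Delta$. The fraction of vertices with $s(PV)_v\le0$ is thus at most $256/(\Delta\vartheta^2)\le\vartheta/4$.

Whatever targets the policy selects, at least $\vartheta N$ of these $N$ factors are untargeted. Given the history and the targets, the new values are independent, and their mean $M'$ satisfies
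$$\mathbb E[-sM']\ge\tfrac12\big(\vartheta-2\cdot\tfrac\vartheta4\big)=\tfrac\vartheta4 .$$
By Hoeffding's inequality, $-sM'\ge\vartheta/8$ except with probability $e^{-\vartheta^2N/128}$.

Start from the all-ones state, and let $\theta$ be the sign of the mean, with value $1$ at zero. The probability of a missed tick within $n$ steps is at most $ne^{-\vartheta^2N/128}$. Append $K-N\ge\vartheta K-1$ coins. Item 1 follows from Proposition 3.3. If no tick is missed, the two systems' values of each coin on frame $t$ differ by the factor $\theta(\Omega^t)=(-1)^t$, which is item 2. ∎
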